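# Bagged linear interpolators: The entropy limit of ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

When the feature covariance is well conditioned, bagging makes the minimum-norm interpolator behave like ridge regression. We determine how far this extends for Gaussian features. The answer compares two numbers. The first is the spectral gap $s_k=\frac12\log(T_k/T_{k+1})$, where $T_k=\sum_{j\ge k}\lambda_j$, at subsample sizes $k\approx\theta n$. The second is the ensemble entropy $\min\{\log B,\,nH(\theta)\}$, where $B$ is the number of bootstrap rounds and $H$ is the binary entropy. If the gaps lie below the entropy, bagging is asymptotically equivalent to ridge regression, whatever the condition number and however large the dimension. If they lie above it, the bagged risk is at least of order $n$, while the ridge risk stays bounded.

The lower bound allows arbitrary dependence between subsamples and arbitrary convex weights, provided neither uses the data. For eigenvalues $\lambda_j=\exp(-\alpha j^\nu)$ with $\nu\le1$, the equivalence holds if and only if $B/n^\nu\to\infty$. For $\nu=2$, even the infinite ensemble undergoes a phase transition, at $\alpha=H(\theta)/\theta$.

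**Keywords:** Bagging, catastrophic overfitting, interpolators, lower bounds, multiplier bootstrap, phase transition.

## 1 Introduction

A model that fits noisy labels exactly can predict very poorly, and averaging many such fits is a standard remedy. Consider $n$ independent observations from the linear model
$$y_i=x_i^\top\beta+\varepsilon_i,\qquad x_i\in\mathbb R^d,\quad \operatorname{cov}(x_i)=\Sigma,\quad \operatorname{var}(\varepsilon_i)=\sigma^2 .$$
Wu and Sun (2023) reweight the observations by random multipliers, a fraction $\theta$ of which are nonzero. They compute the minimum-norm least squares fit and average it over $B$ rounds. As $n\to\infty$ and then $B\to\infty$, the risk is bounded, depends on the multipliers only through $\theta$, and reflects an implicit regularization.

Their analysis keeps the eigenvalues of $\Sigma$ away from zero and infinity. In that setting one interpolator already has bounded risk unless $d\approx\theta n$. With rapidly decaying eigenvalues it is unstable at every sample size, so the need for averaging is greater. The limiting formula for the bagged risk suggests no difficulty there: it is defined for every $\Sigma$, and its variance term never exceeds $\sigma^2\theta/(1-\theta)$. This leads to our question.

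> *How unstable can the individual interpolators be before averaging them stops working?*

Our answer has three parts.

1. First, we prove a finite-sample lower bound. Any data-independent average of $N$ interpolators on subsamples of size about $k$ has variance at least of order $k$ once the gaps at those sizes exceed $\log N+3\log n$ (Theorem 3.2).

2. Second, we show that the coefficient of $\log N$ is sharp. Below this level, bagging is equivalent to ridge regression (Theorems 4.2 and 4.3). This holds even if each member of the ensemble has exponentially large expected risk.

3. Third, we find the ensemble size required by the spectra $\lambda_j=\exp(-\alpha j^\nu)$ (Theorem 5.1). For example, with $B=\infty$, the risk of the classical bootstrap tends to $(e-1)\sigma^2$ if $\lambda_j=e^{-j^2}$, and diverges if $\lambda_j=e^{-1.05j^2}$.

### Related work

**Bagging and ridge regression.** Besides Wu and Sun (2023), exact risks and ridge equivalences were obtained by LeJeune et al. (2020), Patil et al. (2023), Du et al. (2023), and Patil and Du (2023). Koriyama et al. (2024) treat regularized M-estimators. These works take $d\asymp n$ and a well-conditioned covariance. We know of no earlier result that locates the covariance at which the equivalence breaks down. The shrunken covariance in our proof is the one identified by Wu and Sun.

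**Ill-conditioned regression.** Cheng and Montanari (2024) and Cheng (2026) give dimension-free risk formulas for a single fit. The ridge formula below is this known one. Mallinar et al. (2022) associate fast spectral decay with catastrophic overfitting. Dereziński et al. (2020) and Dereziński and Rebrova (2024) obtain two-sided approximations of expected sketched projections under stable rank conditions. Our smoothing lemma needs such an approximation when the stable rank is as small as one. We derive it from the conic kinematic formula of Amelunxen et al. (2014), and we also use the block estimates of Halko et al. (2011).

**Averages with heavy tails.** The lower bound rests on an identity conjectured by Drton and Xiao (2016) and proved by Pillai and Meng (2016). A two-dimensional example in which unregularized sketches average to a Cauchy variable appears in arXiv:2612.47336. Shmalo (2026) determines the exponential scale of the most singular square submatrix of a Gaussian matrix. A similar competition between the number of terms and their tails governs sums of independent random exponentials (Ben Arous et al., 2005).

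### Paper overview

Section 2 sets up the problem. Section 3 gives the lower bound, Section 4 the matching positive result, and Section 5 the consequences for fixed spectra. Section 6 discusses the scope of the results. Proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $A^+$ for the pseudoinverse. Let $[n]=\{1,\dots,n\}$ and $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. The positive constants $c,C$ do not depend on $n$ or $d$.

## 2 Oblivious ensembles

### 2.1 Estimators and risk

We take $d\ge n$. A weighted minimum-norm fit then interpolates every observation whose multiplier is nonzero. It depends only on the set $S$ of these observations and equals
$$\hat\beta_S=X_S^\top(X_SX_S^\top)^{-1}Y_S,\qquad \hat\beta_\emptyset=0 .$$
An *oblivious ensemble* is an estimator $\hat\beta^w=\sum_Sw_S\hat\beta_S$, where $w$ is a probability vector on the subsets of $[n]$, independent of the data. Its risk and variance are
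$$R(\hat\beta)=\mathbb E\big[\|\hat\beta-\beta\|_\Sigma^2\mid X,w\big],\qquad V(\hat\beta)=\operatorname{tr}\big[\Sigma\operatorname{cov}(\hat\beta\mid X,w)\big]\le R(\hat\beta).$$

### 2.2 Standing assumptions

The numbers $\sigma>0$ and $\theta\in(0,1)$ are fixed. Everything else may vary with $n$.

**Assumption 1 (Features).** We have $x_i\sim N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, $\lambda_1\ge\dots\ge\lambda_d>0$, and $d\ge n$. The errors are centered and independent of the features.

Taking $\Sigma$ diagonal loses no generality. Let $I_n=\{k:|k-\theta n|\le n^{3/4}\}$.

**Assumption 2 (Bootstrap).** The sets $S_1,S_2,\dots$ are i.i.d., independent of the data, and have a permutation-invariant law with $\mathbb P(|S_1|\notin I_n)=O(n^{-3})$.

The bagged estimator is $\hat\beta^B=B^{-1}\sum_{i\le B}\hat\beta_{S_i}$. We allow $B=\infty$, meaning $w_S=\mathbb P(S_1=S)$.

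**Example.** Assumption 2 holds for subsampling $\lfloor\theta n\rfloor$ points without replacement. By the bounded differences inequality, it also holds for the Bernoulli$(\theta)$ bootstrap and for the classical bootstrap, where $\theta=1-1/e$.

Put $b=\Sigma^{1/2}\beta$ and $F(u)=u\Sigma(I+u\Sigma)^{-1}$. For $\rho\in(0,1)$, let $t_\rho$ solve $\operatorname{tr}F(t_\rho)=\rho n$. Write $t=t_\theta$ and $F=F(t)$.

**Assumption 3 (Signal).** The signal is deterministic, $\|b\|=O(1)$, and
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\big\|\big(F(t_{\theta+\eta})-F(t_{\theta-\eta})\big)b\big\|=0 .$$

This says that the signal does not concentrate at the spectral cutoff. Given $\|b\|=O(1)$, it holds if $\Sigma$ has bounded condition number, or if $\max_jb_j^2=O(1/n)$. It also holds for the fixed models of Section 5.

Finally, define the *gaps*
$$s_k=\tfrac12\log(T_k/T_{k+1}),\qquad T_k=\sum_{j\ge k}\lambda_j .$$
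Let $s^-$ and $s^+$ be the smallest and largest values of $s_k$ over $|k-\theta n|\le n^{3/4}+2$.

## 3 A warm-up: Widely separated eigenvalues

### 3.1 Infinite gaps leave nothing to average out

Let $Z=X\Sigma^{-1/2}$. As all gaps tend to infinity, an interpolator of $k$ observations uses only the first $k$ features. The map from $Y$ to $\Sigma^{1/2}\hat\beta_S$ then becomes the inverse of the square block $Z_{S,[k]}$, where $k=|S|$. Let $M_S^\infty$ be this inverse, padded with zeros to size $d\times n$.

**Lemma 3.1.** *Fix $w$ and let $W_j=\sum_{|S|\ge j}w_S$. The squared norm of row $j$ of $\sum_Sw_SM_S^\infty$ has the law of $W_j^2/\chi_1^2$.*

A coordinate used by every subsample therefore has exactly the same variance distribution after averaging as before.

### 3.2 Large gaps defeat every oblivious ensemble

Define the typical subsample size of an ensemble by
$$L(w)=\sum_{S,S'}w_Sw_{S'}\min(|S|,|S'|)=\sum_jW_j^2 .$$

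**Theorem 3.2 (Lower bound).** *Suppose Assumption 1 holds. Fix $w$ supported on at most $N$ sets, and suppose that every nonempty set $S$ in the support satisfies*
$$s_{|S|}\ge\log N+3\log n .$$
*Then, for an absolute constant $C$ and all $1\le x\le n$,*
$$\mathbb P\Big(V(\hat\beta^w)<\frac{\sigma^2L(w)}{4x}\Big)\le\sqrt2\,e^{-x/4}+\frac C{\sqrt n}.$$

Random weights are covered by conditioning. The sets may have different sizes and any pattern of overlaps. If $\lambda_j=e^{-2nj}$ and $n$ is large, the hypothesis holds for *every* $w$, because $N\le2^n$. For this covariance, no choice of multipliers, downsampling ratio, or ensemble size gives bounded variance unless $L(w)$ itself is bounded.

## 4 General covariance

### 4.1 The gap controls a single interpolator

Let $R_1=\max_{k\in I_n}\mathbb E\|\hat\beta_{[k]}-\beta\|_\Sigma^2$.

**Lemma 4.1.** *Suppose Assumption 1 holds and $\|b\|=O(1)$. For each $\eta>0$ and all large $n$, we have $R_1\le C_\eta n^3e^{(1+\eta)s^+}$.*

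When the gaps are large, $e^{s_k}$ is roughly $\sqrt{\lambda_k/T_{k+1}}$. The square root is what makes our two bounds meet.

### 4.2 Bagging as implicit regularization at any condition number

Define
$$\hat\beta^{\rm ridge}=\Big(X^\top X+\frac{(1-\theta)n}{t}I\Big)^{-1}X^\top Y,\qquad \mathcal R_n=\frac{\sigma^2+\|(I-F)b\|^2}{1-\operatorname{tr}(F^2)/n}-\sigma^2 .$$
Since $\operatorname{tr}(F^2)\le\theta n$, we always have $\mathcal R_n\le(\theta\sigma^2+\|b\|^2)/(1-\theta)$. We say that bagging *succeeds* if
$$\mathbb E\big[\|\hat\beta^B-\hat\beta^{\rm ridge}\|_\Sigma^2\mid X,w\big]\to0\quad\text{in probability.}$$

**Theorem 4.2 (Ridge equivalence).** *Under Assumptions 1–3, $R(\hat\beta^{\rm ridge})-\mathcal R_n\to0$ in probability. Suppose in addition that, for some $\eta>0$,*
$$R_1\le e^{(1-\eta)nH(\theta)}\qquad\text{and}\qquad B/(1+R_1)\to\infty .$$
*Then bagging succeeds, and $R(\hat\beta^B)-\mathcal R_n\to0$ in probability.*

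For $\Sigma=I$, $d/n\to\gamma$, and $\|\beta\|\to r$, the limit is
$$r^2\frac{(\gamma-\theta)^2}{\gamma(\gamma-\theta^2)}+\sigma^2\frac{\theta^2}{\gamma-\theta^2},$$
in agreement with Wu and Sun (2023).

Their proof passes from ridge to ridgeless fits using a lower bound on the smallest singular value, which is unavailable here. We instead condition on the observations that two subsamples share. Integrating out the others multiplies the error by a matrix that lies between two resolvents. Each resolvent gives the error of a stable regression problem.

### 4.3 The threshold is the entropy of the ensemble

We say that bagging *collapses* if
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P\big(V(\hat\beta^B)\le\delta n\big)=0 .$$
Let $\mathcal E_n=\min\{\log B,\,nH(\theta)\}$. The second term appears because only $e^{nH(\theta)+o(n)}$ sets have size in $I_n$.

**Theorem 4.3 (Sharp threshold).** *Suppose Assumptions 1–3 hold and $\mathcal E_n/\log n\to\infty$.*

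1. *If $\limsup s^+/\mathcal E_n<1$, bagging succeeds.*
2. *If $\liminf s^-/\mathcal E_n>1$, bagging collapses.*

Only the gaps near index $\theta n$ matter. Ridge regression has bounded risk in both cases, so the collapse is caused by the estimator.

## 5 Fixed spectra

Fix $\alpha,\nu>0$ and a sequence $(\beta_j)$. Let $\lambda_j=\exp(-\alpha j^\nu)$ and assume $\sum_j\lambda_j\beta_j^2<\infty$. We use the first $d$ coordinates, for any $d=d_n\ge n$. Put
$$s_n^*=\tfrac12\alpha\nu(\theta n)^{\nu-1}.$$

**Theorem 5.1 (Required ensemble size).** *Under Assumptions 1 and 2, $\mathcal R_n\to\sigma^2\theta/(1-\theta)$, and the following hold.*

1. *If $\nu\le1$, bagging succeeds if and only if $B/n^\nu\to\infty$.*
2. *Suppose $1<\nu<2$, or $\nu=2$ and $\alpha<H(\theta)/\theta$. Bagging succeeds if $\liminf(\log B)/s_n^*>1$, and collapses if $\limsup(\log B)/s_n^*<1$.*
3. *Suppose $\nu>2$, or $\nu=2$ and $\alpha>H(\theta)/\theta$. Bagging collapses for every sequence $B\le\infty$.*

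Geometric decay already requires many more bootstrap rounds than observations. The function $H(\theta)/\theta$ decreases from $\infty$ to $0$. Each spectrum $e^{-\alpha j^2}$ therefore has a critical downsampling ratio, below which the infinite ensemble succeeds and above which it collapses.

## 6 Conclusions and discussions

**Summary.** Averaging can remove an exponentially large instability. How much it can remove is set by the number of distinct subsamples, which no increase in $B$ takes beyond $e^{nH(\theta)+o(n)}$ at the typical sizes.

**Data-dependent multipliers.** Obliviousness is essential to Theorem 3.2. Sampling $S$ with probability proportional to $\det(X_SX_S^\top/\mu)$ and averaging gives ridge regression exactly (Mutný et al., 2020).

**Remaining cases.** Our proofs use Gaussian features and give convergence in probability. We do not treat the critical case $s^\pm/\mathcal E_n\to1$, or spectra whose gaps near $\theta n$ fall on both sides of the threshold.

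# Appendix

## S.1 Basics

All quantities in the theorems depend on the noise only through its first two moments, so we take it to be Gaussian. We assume throughout that $n$ is large. For $\mu\ge0$, set
$$K_S=Z_S\Sigma Z_S^\top,\qquad M_S^\mu=\Sigma Z_S^\top(K_S+\mu I)^{-1},$$
$$e_S^\mu=M_S^\mu Y_S-b,\qquad \Gamma_S^\mu=\Sigma-M_S^\mu Z_S\Sigma .$$
We omit $\mu$ when it is zero, and pad $M_S$ with zero columns when summing over sets. Then $e_S=\Sigma^{1/2}(\hat\beta_S-\beta)$ and $V(\hat\beta^w)=\sigma^2\|\sum_Sw_SM_S\|_F^2$.

The quantities $M_S^\mu Y_S$ and $\Gamma_S^\mu$ are the posterior mean and covariance under the prior $N(0,\Sigma)$ with noise variance $\mu$. For $O\subset S$, $A=S\setminus O$, and $\Gamma=\Gamma_O^\mu$, sequential conditioning gives
$$e_S^\mu=e_O^\mu+\Gamma Z_A^\top(Z_A\Gamma Z_A^\top+\mu I)^{-1}(\varepsilon_A-Z_Ae_O^\mu).\tag{1}$$
In particular, column $i$ of $M_S$ is $m_i=Q\zeta/(\zeta^\top Q\zeta)$, where $\zeta$ is row $i$ of $Z$ and $Q=\Gamma_{S\setminus\{i\}}$. If $\gamma_1\ge\gamma_2\ge\cdots$ are the eigenvalues of $Q$, then
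$$\|m_i\|^2\le\frac{\gamma_1}{\sum_l\gamma_lg_l^2}\le\frac1{g_1^2},\tag{2}$$
where the $g_l$ are i.i.d. standard normal and independent of $Q$.

Split $Z_S=(Z_1,Z_2)$ after its first $r$ columns, and split $M_S$ and $\Sigma$ accordingly. Then
$$Z_1M_1+Z_2M_2=I,\qquad M_S^\top\Sigma^{-1}M_S=K_S^{-1}.\tag{3}$$

**Lemma S.1 (Rare sets).** *Let $w$ be oblivious, and let $\mathcal B$ be a fixed family of sets with $\mathbb E\sum_{S\in\mathcal B}w_S=O(n^{-3})$. Then $\sum_{S\in\mathcal B}w_S\|M_S\|_F=O_P(1/n)$, for every sequence $\Sigma$.*

*Proof.* By (2), $\|M_S\|_F\le\sum_{i\in S}|g_{S,i}|^{-1}$ for standard normal variables $g_{S,i}$ that depend only on $Z$. There are at most $n2^n$ of them, so all exceed $4^{-n}$ in absolute value with probability tending to one. Since $\mathbb E[|g|^{-1};|g|>4^{-n}]\le Cn$, Markov's inequality finishes the proof. ∎

For nonnegative numbers $(\gamma_j)$ and $\mu$, define
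$$D(u)=\sum_j\frac{u\gamma_j}{1+u\gamma_j}+u\mu .$$

**Lemma S.2 (A quadratic form).** *Let $z,z_1,z_2,\dots$ be independent $N(0,I_m)$ vectors with $m\le2n$. Suppose $G=(\sum_j\gamma_jz_jz_j^\top+\mu I)^{-1}$ exists almost surely, and put $\xi=z^\top Gz$. For fixed $\eta>0$ and $p\ge1$, the following hold for large $n$, with constants depending only on $\eta$ and $p$.*

1. *If $D(u)\ge m+\eta n$, then $\mathbb P(\xi>u)\le Ce^{-cn}$ and $\mathbb E\|G\|^p\le C(u/n)^p$.*
2. *If $D(u)\le m-\eta n$, then $\mathbb P(\xi<u)\le Ce^{-cn}$ and $\mathbb E(u/\xi)^p\le C$.*

*Proof.* Rescale so that $u=1$, and discard the zero $\gamma_j$. It suffices to treat $\mu=0$. Indeed, we may replace $\mu$ by $N$ extra weights $\mu/N$, let $N\to\infty$, and apply the law of large numbers and Fatou's lemma. Put $f_j=\gamma_j/(1+\gamma_j)$.

*Probability bounds.* We have $\xi=\min\{\sum_jv_j^2/\gamma_j:\sum_jv_jz_j=z\}$. Hence $\xi\le1$ exactly when the kernel of the matrix $(z_1,z_2,\dots,-z)$ meets the cone
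$$\mathcal C=\Big\{(v,s):s\ge0,\ \sum_jv_j^2/\gamma_j\le s^2\Big\}$$
in a nonzero point.

For a standard Gaussian vector $(g,g_0)$, put $A=(\sum_jf_jg_j^2)^{1/2}$. Every point of $\mathcal C$ in the unit ball satisfies $\sum_jv_j^2/f_j\le1$. The choice $v_j=f_jg_j/A$ and $s^2=\sum_jv_j^2/\gamma_j$ gives a unit vector in $\mathcal C$. The projection of $(g,g_0)$ onto $\mathcal C$ therefore has norm between $A-|g_0|$ and $A+|g_0|$.

It follows that the statistical dimension $\delta$ of $\mathcal C$ satisfies $|\sqrt\delta-\sqrt{D(1)}|\le1$. Both probability bounds now follow from Lemma S.7.

*Moments in part 1.* Replacing the $\gamma_j$ by smaller weights in $[0,1]$ with sum $N_0=\lfloor m+\eta n\rfloor$ increases $\|G\|$. Such weights exist because $f_j\le\min(\gamma_j,1)$. They form a convex combination of $0$–$1$ vectors with $N_0$ ones. As $\mathbb E\|G\|^p$ is convex in the weights, it is at most $\mathbb E\|W^+\|^{2p}$ for an $m\times N_0$ Gaussian matrix $W$. Apply Lemma S.8.

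*Moments in part 2.* Let $J=\{j:\gamma_j>4/\eta\}$. Then $|J|\le(1+\eta/4)D(1)\le m-\eta n/2$ and $\sum_{j\notin J}\gamma_j\le Cn$. Let $v$ be the component of $z$ orthogonal to $(z_j)_{j\in J}$. Cauchy–Schwarz gives
$$\xi^{-1}\le\|v\|^{-2}\sum_{j\notin J}\gamma_j\big(z_j^\top v/\|v\|\big)^2 .$$
The sum is $O(n)$ in every $L^p$, and $\|v\|^2$ is chi-squared with at least $\eta n/2$ degrees of freedom. ∎

A *model* is a triple $(\Lambda,a,\mu)$ with $\Lambda=\operatorname{diag}(\gamma_j)\succ0$. On data $(Z,\varepsilon)$ with $h\le n$ rows, its error $e$ is defined by
$$G=(Z\Lambda Z^\top+\mu I)^{-1},\qquad\psi=G(Za+\varepsilon),\qquad e=\Lambda Z^\top\psi-a .$$
A sequence of models is *regular at scale* $\tau$ if $\|a\|=O(1)$, $D(\tau)=h+o(n)$, and $\tau D'(\tau)\ge cn$. Its *filter* is $\Phi=\tau\Lambda(I+\tau\Lambda)^{-1}$. The next lemma is a standard leave-one-out calculation, arranged to be uniform in $d$.

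**Lemma S.3 (Regular models).** *For two regular models on the same data, $\|e\|$ and $\|e'\|$ are bounded in every $L^p$, and*
$$\mathbb E\langle e,e'\rangle=\frac{\sigma^2+\langle(I-\Phi)a,(I-\Phi')a'\rangle}{1-\operatorname{tr}(\Phi\Phi')/h}-\sigma^2+o(1).$$

*Proof.* Rescale each pair $(\Lambda,\mu)$ so that $\tau=1$, and write $\Phi=\operatorname{diag}(f_j)$. For each fixed $\eta\in(0,1/2)$, regularity gives $D(1+\eta)\ge h+c_\eta n$ and $D(1-\eta)\le h-c_\eta n$. This remains true after deleting one row or one feature.

Let $z_j$ be column $j$ of $Z$. Let $G_j$ and $\psi_j$ be $G$ and $\psi$ with this column deleted, and put $\xi_j=z_j^\top G_jz_j$. Lemma S.2 and rotational invariance give, in every $L^p$ and uniformly in $j$,
$$\|G_j\|=O(1/n),\qquad \|\psi_j\|=O(n^{-1/2}),\qquad \xi_j^{\pm1}\to1,\qquad hG_{11}\to1 .$$

*Deleting a feature.* The Sherman–Morrison formula yields
$$e_j=\frac{1+\gamma_j}{1+\gamma_j\xi_j}\big(f_jz_j^\top\psi_j-(1-f_j)a_j\big),\qquad \psi=\psi_j-G_jz_je_j .$$
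The prefactor lies between $1$ and $1/\xi_j$. Thus $\|e_j\|_{L^p}\le C_pv_j$, where $v_j=|a_j|+f_jn^{-1/2}$ and $\sum_jv_j^2=O(1)$. Minkowski's inequality gives the moment bound on $\|e\|$.

Also, $\|\psi-\psi_j\|=O(v_jn^{-1/2})$ in $L^2$, and $\sum_jf_jf_j'(v_j+v_j')/n=O(n^{-1/2})$. Since $z_j$ is independent of $(\psi_j,\psi_j')$, summing over $j$ gives
$$\mathbb E\langle e,e'\rangle=\langle(I-\Phi)a,(I-\Phi')a'\rangle+\operatorname{tr}(\Phi\Phi')\,\mathbb E\langle\psi,\psi'\rangle+o(1).\tag{4}$$

*Deleting a row.* Let $e^-$ be the error without the first row $\zeta$, and put $\varrho=\varepsilon_1-\zeta^\top e^-$. The first coordinate of $\psi$ is $G_{11}\varrho$, and $e-e^-$ is $\varrho$ times the first column of $\Lambda Z^\top G$.

Row $j$ of that matrix is $\gamma_jz_j^\top G_j/(1+\gamma_j\xi_j)$, whose norm is $O(f_jn^{-1/2})$ in every $L^p$. Its Frobenius norm is therefore bounded in every $L^p$. By exchangeability its first column tends to zero, and so $e-e^-\to0$ in $L^2$. Consequently,
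$$h\,\mathbb E\langle\psi,\psi'\rangle=\mathbb E[h^2G_{11}G_{11}'\varrho\varrho']=\sigma^2+\mathbb E\langle e,e'\rangle+o(1).\tag{5}$$
Finally, $\operatorname{tr}\Phi^2=D(1)-D'(1)\le h-cn$, and likewise for $\Phi'$. Hence $1-\operatorname{tr}(\Phi\Phi')/h$ stays away from zero, and we may solve (4) and (5). ∎

## S.2 Proofs for Section 3

### Proof of Lemma 3.1

Condition on all columns of $Z$ except $z_j$. For $|S|\ge j$, let $u_S$ be a unit vector supported on $S$ and orthogonal to $z_l$ for all $l\le|S|$ with $l\ne j$. Row $j$ of $M_S^\infty$ is $u_S^\top/(u_S^\top z_j)$. The squared norm in question is thus
$$\sum_{|S|,|S'|\ge j}\frac{w_Sw_{S'}\langle u_S,u_{S'}\rangle}{(u_S^\top z_j)(u_{S'}^\top z_j)} .$$
The Gaussian variables $u_S^\top z_j$ have covariances $\langle u_S,u_{S'}\rangle$. If $W_j>0$, Lemma S.6 applies with weights $w_S/W_j$. If $W_j=0$, the row vanishes. ∎

### Proof of Theorem 3.2

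Both $V$ and $L$ are quadratic in the weights of the nonempty sets. We may therefore assume $w_\emptyset=0$, so that $L=L(w)\ge1$. We may also assume $n\ge4$.

By Lemma 3.1, $\|\sum_Sw_SM_S^\infty\|_F^2=\sum_jW_j^2/A_j$, where each $A_j$ is $\chi_1^2$. By Cauchy–Schwarz this is at least $L/\bar A$, with $\bar A=\sum_jW_j^2A_j/L$. Convexity gives $\mathbb Ee^{\bar A/4}\le\sqrt2$. Therefore
$$\mathbb P\Big(\Big\|\sum_Sw_SM_S^\infty\Big\|_F<\sqrt{L/x}\Big)\le\sqrt2e^{-x/4}.\tag{6}$$

Now fix $S$ in the support, take $r=k=|S|$ in (3), and put $x_S=\|Z_1^{-1}\|$. Lemma S.8 gives $\mathbb P(x_S>y)\le C\sqrt n/y$. Hence $x_S\le Nn$ for all $S$ in the support, except with probability $Cn^{-1/2}$. The same tail bound gives
$$\mathbb E[x_S^3;\,x_S\le Nn]\le C\sqrt n\,(Nn)^2 .$$

Since $K_S\succeq\lambda_kZ_1Z_1^\top$, we have $\|K_S^{-1}\|\le x_S^2/\lambda_k$. Using (3) and $M_2=\Sigma_2Z_2^\top K_S^{-1}$,
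$$\|M_2\|_F\le x_S\sqrt{n\lambda_{k+1}/\lambda_k},\qquad\|M_1-Z_1^{-1}\|_F\le x_S^3\operatorname{tr}(Z_2\Sigma_2Z_2^\top)/\lambda_k .$$
The trace is independent of $x_S$ and has mean $kT_{k+1}$. By hypothesis,
$$T_{k+1}/\lambda_k=(e^{2s_k}-1)^{-1}\le2N^{-2}n^{-6}.$$
Together these bounds give $\mathbb E[\|M_S-M_S^\infty\|_F;\,x_S\le Nn]\le Cn^{-3/2}$.

By Markov's inequality, $\sum_Sw_S\|M_S-M_S^\infty\|_F\le1/n$ except with probability $Cn^{-1/2}$. Combine this with (6) and $1/n\le\frac12\sqrt{L/x}$. ∎

## S.3 Proofs for Section 4

### Proof of Lemma 4.1

Let $|S|=k\in I_n$ and $0<\delta<1/6$. In (2), the matrix $\Sigma-Q$ has rank $k-1$, so $\gamma_l\ge\lambda_{k-1+l}$. Separating even and odd indices gives
$$\sum_l\gamma_lg_l^2\ge\gamma_1g_1^2+A_2+A_3,$$
where $A_2$ and $A_3$ are independent weighted sums of $\chi_1^2$ variables, with total weights at least $T_{k+1}/2$ and $T_{k+2}/2$.

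The $(1+\delta)$-th power of this sum is at least $(\gamma_1g_1^2)^{1/2-\delta}A_2^{1/2-\delta}A_3^{3\delta}$. A $\chi_1^2$ variable has finite negative moments of every order below $1/2$. Jensen's inequality, applied within $A_2$ and $A_3$, then gives
$$\mathbb E\|m_i\|^{2+2\delta}\le C_\delta\,\frac{\mathbb E(\operatorname{tr}Q)^{1/2+2\delta}}{T_{k+1}^{1/2-\delta}\,T_{k+2}^{3\delta}}.\tag{7}$$

Write $\bar Z=Z_{S\setminus\{i\}}$. For every matrix $P$, we have $Q\preceq(I-P\bar Z)\Sigma(I-P\bar Z)^\top$. Split $\bar Z$ after $r\le k-1$ columns, and let $P$ be $\bar Z_1^+$ padded with zeros. Then
$$\mathbb E[\operatorname{tr}Q\mid\bar Z_1]\le T_{r+1}\big(1+\|\bar Z_1^+\|_F^2\big).$$
Take $r=k-1$ and then $r=k-3$. By Lemma S.8, concavity, and subadditivity,
$$\mathbb E(\operatorname{tr}Q)^{1/2-\delta}\le C_\delta kT_k^{1/2-\delta},\qquad\mathbb E\operatorname{tr}Q\le kT_{k-2}.$$
Hölder's inequality, with weight $3\delta/(1/2+\delta)\le6\delta$ on the second bound, yields
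$$\mathbb E(\operatorname{tr}Q)^{1/2+2\delta}\le C_\delta kT_k^{1/2+2\delta}(T_{k-2}/T_k)^{6\delta}.$$
Thus (7) is at most $C_\delta ke^{(1+34\delta)s^+}$. Finally, $\|e_S\|\le\|b\|+\|M_S\|_F\|Y_S\|$, and $\|Y_S\|^2=O(n)$ in every $L^p$. Apply Hölder's inequality and choose $34\delta\le\eta$. ∎

The same proof shows that $e_S$ is square integrable whenever $4\le|S|\le d-2$.

### Supporting lemmas

For $\rho\in[\theta,1]$, put $\mu_\rho=(\rho-\theta)n/t$. With $\mu=\mu_\rho$, the function $D(u)=\operatorname{tr}F(u)+u\mu$ satisfies $D(t)=\rho n$. The value $\rho=\theta$ gives interpolation, and $\rho=1$ gives the penalty of $\hat\beta^{\rm ridge}$. Write $\mathcal D_O$ for the data indexed by $O$.

**Lemma S.4 (Smoothing).** *Let $O\subset S$ be deterministic, with $|S|/n\to\rho$ and $|O|/n\to\omega\in(0,\rho)$. There is a regular model on $\mathcal D_O$, with error $\tilde e$, such that*
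$$\Phi=\frac{|O|}{\rho n}F,\qquad(I-\Phi)a=(I-F)b,\qquad \mathbb E[e_S^{\mu_\rho}\mid\mathcal D_O]-\tilde e\to0\ \text{ in }L^2 .$$

*Proof.* Write $\mu=\mu_\rho$, $k=|S|$, $h=|O|$, $m=k-h$, $A=S\setminus O$, and $\Gamma=\Gamma_O^\mu$.

*Step 1: Shrunken models.* For $u$ with $D(u)>h$, set
$$\tau=\frac{uh}{D(u)},\qquad r=r(u)=u-\tau,\qquad\tilde e(u)=(I+r\Gamma)^{-1}e_O^\mu .$$
The function $r(u)$ is increasing. We claim that $\tilde e(u)$ is the error of the model
$$\big(\Sigma(I+r\Sigma)^{-1},\ (I+r\Sigma)^{-1}b,\ \mu\big).$$
For $\mu>0$, this follows from $\Gamma^{-1}=\Sigma^{-1}+Z_O^\top Z_O/\mu$ and $e_O^\mu=\Gamma(Z_O^\top\varepsilon_O/\mu-\Sigma^{-1}b)$. The new model adds $rI$ to $\Sigma^{-1}$ and leaves $\Sigma^{-1}b$ unchanged. The case $\mu=0$ follows by continuity.

At scale $\tau$, this model has
$$\Phi=\frac h{D(u)}F(u),\qquad(I-\Phi)a=(I-F(u))b.\tag{8}$$
Its function $\tilde D$ satisfies $\tilde D(\tau)=h$ and $\tau\tilde D'(\tau)\ge h(1-h/D(u))$. It is therefore regular whenever $D(u)/n$ converges to a number larger than $\omega$. We take $\tilde e=\tilde e(t)$.

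*Step 2: The conditional mean.* Condition on $\mathcal D_O$ and work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_j$. In this basis the columns $z_j$ of $Z_A$ are still independent standard Gaussian vectors. By (1), coordinate $j$ of $e_S^\mu$ equals $(e_O^\mu)_j/(1+\gamma_j\xi_j)$ plus an odd function of $z_j$, where
$$\xi_j=z_j^\top\Big(\sum_{l\ne j}\gamma_lz_lz_l^\top+\mu I\Big)^{-1}z_j .$$
The odd term is integrable because $e_S^\mu$ is. Hence
$$\mathbb E[(e_S^\mu)_j\mid\mathcal D_O]=q_j\,(e_O^\mu)_j,\qquad q_j=\mathbb E\big[(1+\gamma_j\xi_j)^{-1}\mid\mathcal D_O\big].$$

*Step 3: A comparison uniform in $j$.* Let $\xi^{(m)}=z^\top(\sum_l\gamma_lz_lz_l^\top+\mu I)^{-1}z$ for an independent $z\sim N(0,I_m)$. Define $\xi^{(m+1)}$ in the same way in dimension $m+1$. Given $\mathcal D_O$,
$$\xi^{(m)}\le\xi_j\le\xi^{(m+1)}\quad\text{in stochastic order.}\tag{9}$$
The first inequality holds because deleting a summand increases the inverse. For the second, use $z^\top P^{-1}z=\max_v(2z^\top v-v^\top Pv)$ in dimension $m+1$, and restrict $v$ to $z_j^\perp$. This removes one dimension and the $j$-th summand.

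Fix $0<\eta<\min(\rho-\omega,\theta,1-\theta)$. Define $u_\pm$ by $D(u_\pm)=(\rho\pm\eta)n$, let $r_\pm=r(u_\pm)$, and set
$$\kappa_-=\mathbb E\big[\max(1,r_-/\xi^{(m)})\mid\mathcal D_O\big],\qquad \kappa_+=\mathbb P\big(\xi^{(m+1)}\le r_+\mid\mathcal D_O\big).$$
By (9), for all $j$ at once,
$$\frac{\kappa_+}{1+r_+\gamma_j}\le q_j\le\frac{\kappa_-}{1+r_-\gamma_j}.$$
Since $\kappa_+\le1\le\kappa_-$, the number $(1+r(t)\gamma_j)^{-1}$ lies in the same interval. Comparing coordinates gives
$$\big\|\mathbb E[e_S^\mu\mid\mathcal D_O]-\tilde e(t)\big\|\le\big\|\kappa_-\tilde e(u_-)-\kappa_+\tilde e(u_+)\big\|.\tag{10}$$

*Step 4: The two sides agree.* The matrix $(Z_A\Gamma Z_A^\top+\mu I)^{-1}$ is the $A\times A$ block of $(K_S+\mu I)^{-1}$, whose law is rotation invariant. Unconditionally, therefore, $\xi^{(m)}$ has the law of
$$\frac{\|z\|^2}{\|z'\|^2}\,\xi,\qquad \xi=z'^\top(K_S+\mu I)^{-1}z',$$
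where $z'\sim N(0,I_k)$ is independent of everything else.

The prefactor tends to $1-\omega/\rho$ in probability, and its inverse is bounded in every $L^p$. Lemma S.2 shows that $u_-\le\xi\le u_+$ with probability tending to one, and that $u_-/\xi$ is bounded in every $L^p$. The same statements hold with one more row.

The limits $r_\pm/u_\pm\to1-\omega/(\rho\pm\eta)$ lie strictly on either side of $1-\omega/\rho$. It follows that $\kappa_\pm\to1$ in every $L^p$.

By Lemma S.3 and (8), the second moment of the right side of (10) is
$$\Psi(u_-,u_-)-2\Psi(u_-,u_+)+\Psi(u_+,u_+)+o(1),$$
where
$$\Psi(u,v)=\frac{\sigma^2+\langle(I-F(u))b,(I-F(v))b\rangle}{1-h\operatorname{tr}(F(u)F(v))/(D(u)D(v))}.$$
The denominators are at least $1-h/D(u_-)$. Moreover, $\operatorname{tr}(F(u_+)-F(u_-))\le2\eta n$ and $[u_-,u_+]\subset[t_{\theta-\eta},t_{\theta+\eta}]$. By Assumption 3, the second moment vanishes as $n\to\infty$ and then $\eta\downarrow0$. ∎

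Define
$$\mathcal R_n(x)=\frac{\sigma^2+\|(I-F)b\|^2}{1-x\operatorname{tr}(F^2)/n}-\sigma^2,$$
so that $\mathcal R_n(1)=\mathcal R_n$.

**Lemma S.5 (Cross risks).** *Let $S,S'$ be deterministic with $|S|/n\to\rho$, $|S'|/n\to\rho'$, and $|S\cap S'|/n\to\omega>0$, where $\rho,\rho'\in[\theta,1]$. Suppose that either $\omega<\rho$, or $S\subset S'$ and $\rho>\theta$. Suppose the same with the roles of $S$ and $S'$ exchanged. Then*
$$\mathbb E\big\langle e_S^{\mu_\rho},e_{S'}^{\mu_{\rho'}}\big\rangle=\mathcal R_n\Big(\frac\omega{\rho\rho'}\Big)+o(1).$$

*Proof.* The two errors are independent given $\mathcal D_{S\cap S'}$, so we may replace each by its conditional mean. If $\omega<\rho$, use Lemma S.4. Otherwise $S=S\cap S'$, and the model $(\Sigma,b,\mu_\rho)$ is itself regular at scale $t$, because $tD'(t)\ge(\rho-\theta)n$. In both cases $\Phi=(\omega/\rho+o(1))F$ and $(I-\Phi)a=(I-F)b$. Apply Lemma S.3. ∎

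### Proof of Theorem 4.2

*Step 1: A reference estimator.* Fix $\rho\in((1+\theta)/2,1)$ and let $U=\{1,\dots,\lfloor\rho n\rfloor\}$. Put $e^*=e_U^{\mu_\rho}$ and $e^{\rm ridge}=e_{[n]}^{\mu_1}$. Three applications of Lemma S.5 give
$$\mathbb E\|e^*-e^{\rm ridge}\|^2=\mathcal R_n(1/\rho)-\mathcal R_n+o(1)\le C(1-\rho)+o(1),\tag{11}$$
where $C$ does not depend on $\rho$.

Call $S$ *good* if $|S|\in I_n$ and $|S\cap U|$ is within $n^{3/4}$ of $|S||U|/n$. By Hoeffding's inequality for sampling without replacement, $S_1$ is good except with probability $O(n^{-3})$. Let $\Delta_S=(e_S-e^*)\mathbf 1\{S\text{ good}\}$. Since $\mathbb E[\|Y\|^2\mid X]=O_P(n)$, Lemma S.1 shows that
$$\Sigma^{1/2}(\hat\beta^B-\beta)-e^*=\sum_Sw_S\Delta_S+\text{a remainder},$$
where the second moment of the remainder given $(X,w)$ is $o_P(1)$.

*Step 2: The good sets.* With the convention $1/\infty=0$,
$$\mathbb E\Big\|\sum_Sw_S\Delta_S\Big\|^2=\frac1B\mathbb E\|\Delta_{S_1}\|^2+\Big(1-\frac1B\Big)\mathbb E\langle\Delta_{S_1},\Delta_{S_2}\rangle .$$
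The first term is at most $C(1+R_1)/B$, which tends to zero.

Lemmas S.4 and S.5 hold along every admissible sequence of sets, so the estimates that follow are uniform. For good $S$,
$$\mathbb E\langle e_S,e^*\rangle=\mathcal R_n+o(1),\qquad\mathbb E\|e^*\|^2=\mathcal R_n(1/\rho)+o(1).$$
Choose $0<\delta<\min(\theta,1/2)$ with $H(\delta)<\eta H(\theta)/2$. For good $S$ and $S'$, we estimate $\mathbb E\langle e_S,e_{S'}\rangle$ in three cases.

- Suppose $|S\cap S'|$ is within $n^{4/5}$ of $\theta^2n$. By Lemma S.5, the expectation is $\mathcal R_n+o(1)$. The pair $(S_1,S_2)$ is of this type with probability tending to one.

- Suppose $|S\triangle S'|>\delta n$. Enlarge $S\cap S'$ to a set $O\subset S$ of size $\lfloor(\theta-\delta/4)n\rfloor$. Lemmas S.3 and S.4 bound $\mathbb E[e_S\mid\mathcal D_O]$ in $L^2$, and Jensen's inequality then bounds $\mathbb E[e_S\mid\mathcal D_{S\cap S'}]$. The same applies to $S'$, so the expectation is $O(1)$.

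- Suppose $|S\triangle S'|\le\delta n$. The expectation is at most $R_1$ in absolute value. Given $S$, there are at most $e^{nH(\delta)}$ such sets $S'$. Each has probability at most $\binom n{|S'|}^{-1}=e^{-nH(\theta)+o(n)}$. The hypothesis on $R_1$ makes the total contribution $o(1)$.

Thus $\mathbb E\langle\Delta_{S_1},\Delta_{S_2}\rangle=\mathcal R_n(1/\rho)-\mathcal R_n+o(1)$. Combine this with (11), apply Markov's inequality, and let $\rho\uparrow1$. This proves that bagging succeeds.

*Step 3: The ridge risk.* This step uses no hypothesis on $R_1$ or $B$. Lemma S.5 gives $\mathbb ER(\hat\beta^{\rm ridge})=\mathcal R_n+o(1)$, so it remains to prove concentration. Rescale so that $t=1$ and $\mu=(1-\theta)n$, and put $P=(Z^\top Z+\mu\Sigma^{-1})^{-1}$.

We claim that $\|P\|=O(1/n)$ in every $L^p$. Split the features according to whether $\lambda_j>2/(1-\theta)$. The first block has at most $(1+\theta)n/2$ columns. The second satisfies $\|\Sigma_2\|\le C$ and $\operatorname{tr}\Sigma_2\le Cn$. If $v^\top P^{-1}v\le1$, then $\|Zv\|\le1$ and $\|\Sigma_2^{-1/2}v_2\|\le\mu^{-1/2}$. Hence
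$$\|v_2\|\le Cn^{-1/2},\qquad\|v_1\|\le\|Z_1^+\|\big(1+\mu^{-1/2}\|Z_2\Sigma_2^{1/2}\|\big).$$
Lemma S.8 proves the claim.

Write $e=e^{\rm ridge}$. The residual $\varepsilon-Ze$ has norm at most $\|Y\|$. Differentiating the normal equation $Z^\top(\varepsilon-Ze)=\mu\Sigma^{-1}(e+b)$ gives
$$\nabla_Z\|e\|^2=2(\varepsilon-Ze)(Pe)^\top-2(ZPe)e^\top .$$
Its Frobenius norm is at most $2\|P\|\|Y\|\|e\|+2\|P\|^{1/2}\|e\|^2$, which is $O(n^{-1/2})$ in $L^2$. The Gaussian Poincaré inequality gives $\operatorname{var}R(\hat\beta^{\rm ridge})=O(1/n)$. The statement about $R(\hat\beta^B)$ follows by the triangle inequality. ∎

### Proof of Theorem 4.3

In part 1, Lemma 4.1 and $\mathcal E_n/\log n\to\infty$ give $R_1\le e^{(1-\eta)\mathcal E_n}$ for some $\eta>0$. Both hypotheses of Theorem 4.2 follow.

In part 2, the sets with size outside $I_n$ have total weight $o_P(1)$. By Lemma S.1, they contribute $o_P(1)$ to $\|\sum_Sw_SM_S\|_F$. The number $N$ of other sets in the support satisfies
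$$\log N\le\min\{\log B,\,nH(\theta)+o(n)\}\le(1+o(1))\mathcal E_n .$$
Hence $s^-\ge\log N+3\log n$ for large $n$. Conditionally on $w$, apply Theorem 3.2 to these sets with their renormalized weights, for which $L\ge\theta n-n^{3/4}$. Let $n\to\infty$ and then $x\to\infty$. ∎

## S.4 Proofs for Section 5

### Proof of Theorem 5.1

*The limit.* Let $\ell=\lceil n^{1-\nu}\rceil+10$. Comparison with geometric series gives, for $j\le\min(d,2n)$,
$$T_j\le C\ell\lambda_j,\qquad\sum_{i\le j}\lambda_i^{-1}\le C\ell\lambda_j^{-1}.\tag{12}$$
At most $2\theta n$ indices satisfy $t\lambda_j\ge1$. Therefore
$$\operatorname{tr}(F-F^2)\le\sum_j\min\{t\lambda_j,(t\lambda_j)^{-1}\}\le C\ell=o(n).$$
Also $t_\rho\ge\rho n/\operatorname{tr}\Sigma\to\infty$, so $\|(I-F(t_\rho))b\|\to0$ by dominated convergence. This verifies Assumption 3 and gives $\mathcal R_n\to\sigma^2\theta/(1-\theta)$.

*Parts 2 and 3.* For $\nu>1$, we have $T_k=(1+o(1))\lambda_k$ near $k=\theta n$, and hence $s^\pm=(1+o(1))s_n^*$. The claims follow from Theorem 4.3. For collapse, its proof needs only $s^-\ge\log N+3\log n$. This holds for small $B$ as well, since $s_n^*/\log n\to\infty$.

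*Part 1: One interpolator.* Let $\nu\le1$, so that $n/\ell\asymp n^\nu$. For $\theta n/2\le i\le j\le n$,
$$e^{-C(j-i)/\ell}\le\lambda_j/\lambda_i\le e^{-c(j-i)/\ell}.\tag{13}$$
Both (12) and (13) remain valid, with other constants, after one eigenvalue is deleted.

Fix $S$ with $|S|=k\in I_n$. The quantity $\operatorname{tr}K_S^{-1}$ is the minimum of $\|\Sigma^{-1/2}P\|_F^2$ over right inverses $P$ of $Z_S$. Take for $P$ the padded pseudoinverse of the first $k+\ell$ columns. By rotational invariance, the squared norm of each of its rows is stochastically at most $1/\chi_{\ell+1}^2$. By (12) and (13),
$$\|\operatorname{tr}K_S^{-1}\|_{L^2}\le C/\lambda_k.\tag{14}$$

Now split at $r=k\pm q$, where $\ell\le q=o(n)$. By (3),
$$Z_1^+Z_1M_1=Z_1^+-Z_1^+Z_2M_2,\qquad \|Z_1^+Z_2M_2\|_F\le\|Z_1^+Z_2\Sigma_2^{1/2}\|\,(\operatorname{tr}K_S^{-1})^{1/2}.$$
Lemma S.8 and (12) bound the $L^4$ norm of the first factor by $C(n\lambda_{r+1}/q)^{1/2}$. With (14), this gives
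$$\mathbb E\|Z_1^+Z_2M_2\|_F^2\le C\,\frac nq\,\frac{\lambda_{r+1}}{\lambda_k}.\tag{15}$$

Take $r=k-\ell$. Then $Z_1^+Z_1=I$, $\mathbb E\|Z_1^+\|_F^2\le Cn/\ell$, and $\|M_2\|_F^2\le\lambda_{r+1}\operatorname{tr}K_S^{-1}$. Hence
$$\mathbb E\|M_S\|_F^2\le Cn^\nu.\tag{16}$$

Take instead $r=k+q$, with $q$ a large fixed multiple of $\ell$. Lemma S.8, Cauchy–Schwarz, and Markov's inequality give $\|Z_1^+\|_F^2\ge k/(8(q+1))$ with probability at least $7/8$. By (13), the right side of (15) is at most $C(n/q)e^{-cq/\ell}$. Since $Z_1^+Z_1$ is an orthogonal projection, choosing the multiple large enough yields
$$\mathbb P\big(\|M_S\|_F^2\ge cn^\nu\big)\ge3/4.\tag{17}$$

*Part 1: Sufficiency.* We have $e_S=M_S\varepsilon_S-(I-M_SZ_S)b$. Changing the sign of one feature shows that distinct columns of $I-M_SZ_S$ have zero expected inner product.

By Sherman–Morrison, column $j$ has squared norm at most $1+\|M_S^{(j)}z_j\|^2$. Here $z_j$ is column $j$ of $Z_S$, and $M_S^{(j)}$ is computed without feature $j$, so the two are independent. Bound (16) applies to $M_S^{(j)}$ too. Thus $R_1\le Cn^\nu$, and Theorem 4.2 applies when $B/n^\nu\to\infty$.

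*Part 1: Necessity.* Let $B$ be finite. Let $(S_i')$ be an independent copy of $(S_i)$, and put $E_i=M_{S_i}-M_{S_i'}$. The columns of $E_i$ indexed by $S_i\setminus S_i'$ are those of $M_{S_i}$. Given $(Z,S_i)$, their expected share of $\|M_{S_i}\|_F^2$ is $1-\theta+o(1)$.

By (17), it follows that $\mathbb P(\|E_i\|_F^2\ge cn^\nu)\ge c$. With probability at least $c$, this inequality then holds for a constant fraction of the indices $i$.

Given $Z$, the $E_i$ are independent and symmetric, so we may multiply them by independent random signs $\epsilon_i$. Averaging over the signs gives
$$\mathbb E\Big\|\sum_i\epsilon_iE_i\Big\|_F^2=\sum_i\|E_i\|_F^2,\qquad\mathbb E\Big\|\sum_i\epsilon_iE_i\Big\|_F^4\le3\Big(\sum_i\|E_i\|_F^2\Big)^2 .$$
The Paley–Zygmund inequality yields $\mathbb P(\|B^{-1}\sum_iE_i\|_F^2\ge cn^\nu/B)\ge c$.

On this event, one of the two identically distributed ensemble matrices is at squared distance at least $cn^\nu/(4B)$ from the ridge matrix $M_{[n]}^{\mu_1}$. Therefore
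$$\mathbb P\Big(\mathbb E\big[\|\hat\beta^B-\hat\beta^{\rm ridge}\|_\Sigma^2\mid X,w\big]\ge c\sigma^2n^\nu/B\Big)\ge c .$$
Bagging cannot succeed if $B/n^\nu$ is bounded along a subsequence. ∎

## S.5 Preliminary lemmas

**Lemma S.6 (Pillai and Meng, 2016, Theorem 2.2).** *Let $g\sim N(0,\Omega)$, where $\Omega\succeq0$ has positive diagonal, and let $w$ be a fixed probability vector. Then $\sum_{i,j}w_iw_j\Omega_{ij}/(g_ig_j)$ has the law of $1/\chi_1^2$.*

**Lemma S.7 (Amelunxen et al., 2014, Theorem 7.1).** *Let $\mathcal C$ be a closed convex cone with statistical dimension $\delta=\mathbb E\|\Pi_{\mathcal C}g\|^2$, where $g$ is standard Gaussian and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. Let $\mathcal L$ be a uniformly random subspace of codimension $m$. Put $x=|m-\delta|$ and $p=4\exp\{-x^2/(8(\delta+x))\}$. Then $\mathbb P(\mathcal C\cap\mathcal L\ne\{0\})$ is at most $p$ if $m>\delta$, and at least $1-p$ if $m<\delta$.*

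**Lemma S.8 (Gaussian matrices; see Halko et al., 2011, Section 10 and Appendix A).** *Let $W$ be a standard Gaussian matrix of size $m\times(m+q)$ or $(m+q)\times m$.*

1. *$\|W^+\|_F^2$ is a sum of $m$ variables, each distributed as $1/\chi_{q+1}^2$.*
2. *$\mathbb P(\|W^+\|>x)\le\big(e\sqrt{m+q}/((q+1)x)\big)^{q+1}$. In particular, $\|W^+\|$ has $L^p$ norm at most $C\sqrt{m+q}/q$ when $q\ge2p$.*
3. *For fixed matrices $P$ and $P'$, the $L^p$ norm of $\|PWP'\|$ is at most $C_p(\|P\|_F\|P'\|+\|P\|\|P'\|_F)$.*
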